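# Sharp Variance-Adaptive Bounds for Learning Augmentation Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization gap of Transformed Risk Minimization (TRM), in which a model $h_w$, $w\in\mathbb R^p$, is trained together with an augmentation distribution $Q_\theta$ made of $K$ blocks. The SCALE bound of Chatzipantazis et al. (2023) is linear in a regularizer $\mathrm{Reg}(\theta)$ and has a remainder of order $p\log n/\sqrt n$. Under the same assumptions, we prove a bound with leading term

$$\frac{\hat\sigma}{\sqrt n}\sqrt{p\log\Big(1+\frac{L^2\|w-w_0\|^2}{\hat\sigma^2}\Big)+K\log\Big(1+\frac{\mathrm{Reg}(\theta)}{K\hat\sigma^2}\Big)},$$

where $L$ is the Lipschitz constant of the loss and $\hat\sigma^2$ is its sample variance *after* averaging over augmentations. We show that this term is minimax optimal up to a universal constant, and that our second-order term is optimal up to a factor $\sqrt{\min\{K,\log(en)\}}$. The bound can be polynomially smaller in $n$ than both the PAC-Bayes empirical Bernstein bound and the bound for sample variance penalization.

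## 1 Introduction

Data augmentation is a standard way to exploit symmetries. When the symmetries are unknown, the augmentations can be learned from the sample that trains the model, but this creates a second opportunity to overfit. Chatzipantazis et al. (2023) formalized the problem as TRM and derived their SCALE algorithm from a PAC-Bayes bound on the overfitting.

That bound measures the cost of learning augmentations but does not reflect their benefit. Averaging the loss over invariances reduces its variance (Chen et al., 2020). Even Bernstein-type PAC-Bayes bounds miss this effect, because they take the variance before averaging.

We look for a bound with three properties.

1. *Empirical*: it is computed from the sample and holds for all models and augmentation distributions at once.
2. *Adaptive*: it improves when augmentation reduces the variance.
3. *Sharp*: it has the right dependence on the sample size, the dimensions, the regularizer and the variance.

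Our approach is to apply PAC-Bayes theory to several independent transformations at a time. With a product prior, $m$ draws cost $m\,\mathrm{Reg}(\theta)$. We construct a prior under which they cost only about $K\log(1+m\,\mathrm{Reg}(\theta)/K)$. Our contributions are as follows.

1. We prove a variance-adaptive bound (Theorem 3.1). It needs no new assumptions and implies the SCALE bound with a smaller remainder.
2. We prove lower bounds within the SCALE family (Theorem 3.2). For a bounded number of continuous blocks, they determine the worst-case gap up to constants at every level of variance.
3. We show that, under an unknown invariance, minimizing the new bound gives a guarantee governed by the reduced variance (Corollary 4.1).

## 2 Transformed Risk Minimization

### 2.1 Preliminaries

The sample $S$ consists of $n$ independent draws $Z_i=(X_i,Y_i)$ from $\mathcal D$, with empirical measure $\mathcal D_n$. We write $\mathcal Df$ and $\mathcal D_nf$ for integrals, and $V_n(f)=\mathcal D_n(f-\mathcal D_nf)^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\wedge$ denotes the minimum. All functions are assumed measurable.

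Models $h_w$ are indexed by $W\subseteq\mathbb R^p$, with a fixed reference point $w_0\in W$. A transformation $g_a$, $a=(a_1,\dots,a_K)$, is a composition of $K$ blocks, where block $i$ is the identity if $a_i=0$. For a loss $l$ and $z=(x,y)$, put $\ell(w,a,z)=l(h_w(g_ax),y)$.

**Assumption.** The function $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in $w$.

Up to rescaling the loss, this is the assumption of the SCALE bound. It requires neither invariance nor continuity in $a$.

### 2.2 Parametrization of $Q$

The SCALE family consists of the products $Q_\theta=\prod_{i=1}^KQ_{(i)}$, where

$$Q_{(i)}=\begin{cases}(1-\pi_i)\delta_0+\pi_i\mathrm U[-\alpha_i,\alpha_i],& i\le k,\\ (1-\pi_i)\delta_0+\pi_i\mathrm U\{0,\dots,N_i-1\},& i>k.\end{cases}$$

Here $N_i\ge2$, and $\theta$ collects $\pi_i\in[0,1]$ and $\alpha_i\in(0,A_i]$. For a fixed $\beta\in(0,1)$, the prior $P$ is the member with $\pi_i=1-\beta$ and $\alpha_i=A_i$.

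Let $q_i$ and $q_i^0$ be the probabilities of $a_i\ne0$ under $Q_\theta$ and $P$. Put $t_i=\log(A_i/\alpha_i)$ for $i\le k$ and $t_i=0$ otherwise. With $\mathrm{kl}$ the Bernoulli divergence, the SCALE regularizer is

$$\mathrm{Reg}(\theta)=\mathrm{KL}(Q_\theta\|P)=\sum_{i=1}^K\kappa_i,\qquad \kappa_i=\mathrm{kl}(q_i\|q_i^0)+q_it_i .$$

### 2.3 The transformed risk and its two variances

The augmented loss is $f_{w,\theta}(z)=\mathbb E_{a\sim Q_\theta}\ell(w,a,z)$. Define

$$R_{TRM}(w,\theta)=\mathcal Df_{w,\theta},\qquad R_{TRM,n}(w,\theta)=\mathcal D_nf_{w,\theta},\qquad \Delta=R_{TRM}-R_{TRM,n}.$$

Theorem 3.1 of Chatzipantazis et al. (2023) states that, for fixed $s>0$ and with probability at least $1-\delta$, all $(w,\theta)$ satisfy

$$\Delta(w,\theta)\le\frac1{\sqrt n}\Big(\frac{\|w-w_0\|^2}{2s^2}+\mathrm{Reg}(\theta)\Big)+c_n. \tag{1}$$

Their remainder $c_n$ is of order $p\log n/\sqrt n$.

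We use the sample variances after and before averaging:

$$\hat\sigma^2=V_n(f_{w,\theta}),\qquad \hat\tau^2=\mathbb E_{a\sim Q_\theta}V_n(\ell(w,a,\cdot)).$$

Both depend on $(w,\theta)$, and $\hat\sigma\le\hat\tau$ by convexity.

## 3 A Sharp Generalization Bound for SCALE

### 3.1 The upper bound

Define the complexity at scale $\gamma$ and its integral by

$$\mathcal C_{r,\rho}(\gamma)=p\log\Big(1+\frac{r^2}{\gamma^2}\Big)+K\log\Big(1+\frac{\rho}{K\gamma^2}\Big),\qquad J_n(r,\rho)=\int_0^1\Big(1\wedge\frac{\mathcal C_{r,\rho}(\gamma)}n\Big)d\gamma .$$

By concavity of the logarithm, $\gamma^2\mathcal C_{r,\rho}(\gamma)$ is nondecreasing in $\gamma$. Changing $r$, $\rho$ or $\gamma$ by a constant factor changes $\mathcal C$ by at most a constant factor. Also,

$$\int_0^1\log(1+x^2/\gamma^2)\,d\gamma=\log(1+x^2)+2x\arctan(1/x)\asymp\log(1+x), \tag{2}$$

so that

$$J_n(r,\rho)\lesssim\frac{p\log(1+r)+K\log(1+\sqrt{\rho/K})}{n}.$$

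Finally, put $\iota(\sigma)=\log\big(2\log(e/\sigma)/\delta\big)$ and $\Lambda=K\wedge\log(en)$.

**Theorem 3.1 (Variance-adaptive SCALE bound).** *There is a universal constant $C$ such that, for $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all $(w,\theta)$. Write $r=L\|w-w_0\|$ and $\rho=\mathrm{Reg}(\theta)$.*

*(i) For all $0<\sigma\le\tau\le1$ with $\sigma\ge\hat\sigma$ and $\tau\ge\hat\tau$,*

$$|\Delta(w,\theta)|\le C\Big(\sigma\sqrt{\frac Tn}+\frac Tn\Big),\qquad T=\mathcal C_{r,\tau^2\rho}(\sigma)+\iota(\sigma).$$

*(ii) With the first term read as zero when $\hat\sigma=0$,*

$$|\Delta(w,\theta)|\le\mathrm{Pen}(w,\theta):=C\left(\hat\sigma\sqrt{1\wedge\frac{\mathcal C_{r,\rho}(\hat\sigma)+\iota(\hat\sigma)}n}+J_n(r,\Lambda\rho)+\frac{\log(2/\delta)}n\right).$$

The proof is in Appendix A.1. It has four ingredients.

1. **Several draws.** Averaging the loss over $m\approx\tau^2/\sigma^2$ transformations lowers its variance to order $\sigma^2$.
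2. **Coding the augmentation space.** A mixture of quantized distributions describes these draws at a cost logarithmic in $m$.
3. **Derandomization.** We discretize $w$ at the coarse scale $\sigma/L$ and control the rest by chaining.
4. **Separating large values.** In (ii), rare large values of the loss are bounded one scale at a time. This replaces $T/n$ by the integral $J_n$.

Taking $\sigma=\tau=1$ in (i) and using $|\Delta|\le1$ gives

$$|\Delta|\le2C\sqrt{\frac{p\log(1+L^2\|w-w_0\|^2)+K\log(1+\mathrm{Reg}(\theta)/K)+\log(2/\delta)}n}. \tag{3}$$

This special case already implies (1), with the same coefficients. Indeed,

$$p\log(1+L^2\|w-w_0\|^2)\le p\log(1+pL^2s^2)+\|w-w_0\|^2/s^2 .$$

Apply $2C\sqrt y\le y/2+2C^2$ to $y=\|w-w_0\|^2/s^2+\mathrm{Reg}(\theta)$. We obtain (1), for all $s$ at once, with

$$c_n\lesssim\sqrt{\frac{p\log(1+pL^2s^2)+\log(2/\delta)}n}.$$

### 3.2 The lower bound

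Given budgets $r$ and $\rho$, call $(w,\theta)$ *feasible* if $L\|w-w_0\|\le r$ and $\mathrm{Reg}(\theta)\le\rho$. A *problem* is a choice of data distribution, transformations, models and loss satisfying the assumption of Section 2.1.

**Theorem 3.2 (Lower bound).** *There is a universal $c>0$ such that the following holds. Let $n,p,K\ge1$, $k=K$, $\beta\le1/2$, $W=\mathbb R^p$, $L>0$ and $r,\rho\ge1$.*

*(i) For $0<\sigma\le\tau\le1$, there is a problem in which, with probability at least $c$, some feasible pair has $\hat\sigma\le\sigma$, $\hat\tau\le\tau$ and*

$$\Delta\ge c\,\sigma\sqrt{1\wedge\frac{\mathcal C_{r,\tau^2\rho}(\sigma)}n}.$$

*(ii) There is a problem in which, with probability at least $c$, some feasible pair has $\hat\sigma=0$ and $\Delta\ge c\,J_n(r,\rho)$.*

The proof is in Appendix A.2. To combine the two theorems, let $\Gamma_n(r,\rho,\sigma)$ be the smallest number that, in every problem and with probability at least $1-c/2$, bounds $\Delta$ over all feasible pairs with $\hat\sigma\le\sigma$.

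**Corollary 3.3 (Worst-case gap).** *In the setting of Theorem 3.2, let $\sigma\in[0,1]$ and $\Psi=\sigma\sqrt{1\wedge(\mathcal C_{r,\rho}(\sigma)/n)}$. Then*

$$\Psi+J_n(r,\rho)\lesssim\Gamma_n(r,\rho,\sigma)\lesssim\Psi+\sqrt\Lambda\,J_n(r,\rho).$$

*If $\mathcal C_{r,\rho}(\sigma)\le n\sigma^2$, then $\Gamma_n(r,\rho,\sigma)\asymp\Psi$ for every $K$.*

*Proof.* The lower bounds are Theorem 3.2 with $\tau=1$. For the upper bounds, take $\delta=c/2$. Since $r\ge1$, we have $\iota\lesssim\mathcal C_{r,\rho}$ on $(0,1]$ and $J_n(r,\rho)\gtrsim1/n$. The inequality $\mathcal C_{r,\Lambda\rho}(\gamma)\le\mathcal C_{r,\rho}(\gamma/\sqrt\Lambda)$ gives $J_n(r,\Lambda\rho)\le\sqrt\Lambda J_n(r,\rho)$. Now use Theorem 3.1(ii) and monotonicity. The last claim uses Theorem 3.1(i) with $\tau=1$. ∎

### 3.3 Comparison with other variance-sensitive bounds

Two general results also apply to TRM and improve on (1). For a fixed model, the PAC-Bayes empirical Bernstein inequality (Tolstikhin and Seldin, 2013) gives a bound of order

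$$\hat\tau\sqrt{\rho/n}+\rho/n, \tag{4}$$

apart from confidence terms. The covering bound of Maurer and Pontil (2009, Theorem 6), with covering numbers estimated by counting parameters, has the form

$$\hat\sigma\sqrt{(p+K)\log n/n}+(p+K)\log n/n. \tag{5}$$

Theorem 3.1(i) recovers (4) on taking $r=0$ and $\sigma=\tau=\hat\tau$. The following cases, with $\delta$ fixed, show what the theorem adds.

- **Many blocks.** Let $p=r=\rho=1$, $K\asymp\sqrt n$, $\hat\tau\asymp1$ and $\hat\sigma\le n^{-1/2}$. Both (4) and (5) are at least of order $n^{-1/2}$. Part (ii) gives $n^{-3/4}\sqrt{\log n}$, which Theorem 3.2(i) matches.
- **Zero variance.** For fixed $p,K,r,\rho$ and $\hat\sigma=0$, part (ii) gives $1/n$, whereas (5) gives $\log n/n$. The bound (4) can remain of order $n^{-1/2}$.
- **Narrow ranges.** Let $p=K=r=1$ and $\pi_1=1$. As $\alpha_1\to0$, (1) grows as $\log(1/\alpha_1)$ and (4) at least as $\hat\tau\sqrt{\log(1/\alpha_1)}$. The bound (3) grows as $\sqrt{\log\log(1/\alpha_1)}$.

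## 4 TRM under Distributional Invariance

Call $\theta$ *invariant* if $(g_aX,Y)$ has the law of $(X,Y)$ for $Q_\theta$-almost every $a$. In that case $R_{TRM}(w,\theta)$ equals the standard risk $R_{RM}(h_w)=\mathbb E\,l(h_w(X),Y)$.

**Corollary 4.1 (Adaptation to an unknown invariance).** *Suppose $(\hat w,\hat\theta)$ minimizes $R_{TRM,n}+\mathrm{Pen}$. With probability at least $1-\delta$, for every $w$ and every invariant $\theta$,*

$$R_{TRM}(\hat w,\hat\theta)\le R_{RM}(h_w)+2\,\mathrm{Pen}(w,\theta).$$

*If $l(\cdot,y)$ is convex, the right side also bounds the standard risk of $x\mapsto\mathbb E_{a\sim Q_{\hat\theta}}h_{\hat w}(g_ax)$.*

*Proof.* Apply Theorem 3.1(ii) at $(\hat w,\hat\theta)$, use minimality, and apply it again at $(w,\theta)$. The last claim is Jensen's inequality. ∎

For invariant $\theta$, we have $\mathbb E\hat\tau^2=(1-1/n)\operatorname{Var}l(h_w(X),Y)$, which does not depend on $\theta$. Thus (4) registers no gain from augmentation. In contrast, when $Q_\theta$ is uniform on a symmetry group, $\hat\sigma$ measures only the variation between orbits. If $h_w$ has the same average loss on every orbit, Corollary 4.1 gives excess risk $O(1/n)$ over $h_w$, even if $h_w$ often errs.

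## 5 Related Work

**Data augmentation.** The setting and regularizer come from Chatzipantazis et al. (2023), the closest work. Chen et al. (2020) identified variance reduction by orbit averaging. Lyle et al. (2020) and Beck and Ochs (2026) show that symmetrizing over a given group reduces the PAC-Bayes divergence. Bouyahia et al. (2026) give information-theoretic bounds for a given augmentation distribution. In our results the distribution is selected from the data.

**PAC-Bayes and variance.** The bounds of Tolstikhin and Seldin (2013) and Mhammedi et al. (2019) average a second moment over the posterior. Kuzborskij et al. (2024) and Beck et al. (2026) replace KL by other discrepancies. Audibert and Bousquet (2007) combined PAC-Bayes with chaining. For $d$-dimensional classes with population variance at most $\sigma^2$, the rate $\sigma\sqrt{d\log(1/\sigma)/n}+d\log(1/\sigma)/n$ is classical (Giné and Guillou, 2001). The model part of our leading term has this form. What we add is the joint dependence on $\mathrm{Reg}(\theta)$, $K$ and the two variances, the smaller second-order term, and the lower bounds.

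**Techniques.** Averaging several draws from a posterior comes from margin theory (Schapire et al., 1998; Langford et al., 2001), as does the thresholding argument in Step 4 below. Our prior is a two-part code in the sense of Barron and Cover (1991). The exponential inequality for symmetric variables is in the spirit of de la Peña (1999). The lower bound uses scale-sensitive shattering (Kearns and Schapire, 1994) and the standard embedding of Euclidean space into $\ell_1$ by random signs (Schechtman, 1981).

## 6 Conclusion

For continuous blocks and budgets $r,\rho\ge1$, we determined the worst-case generalization gap of SCALE up to a factor $\sqrt{K\wedge\log(en)}$ in the second-order term. We do not know whether that factor is needed when $K$ grows. Our constants are not optimized, and the bound is not a numerical certificate for overparametrized networks. By Theorem 3.2, removing the dependence on $p$ requires further assumptions.

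## A Appendix

We rescale $W$ so that $L=1$.

### A.1 Proof of the upper bound (Theorem 3.1)

#### A.1.1 Preliminaries

We use three standard facts. For the tools behind (F2) and (F3), see Boucheron et al. (2013).

**(F1) Empirical Bernstein inequality** (Audibert et al., 2009, Theorem 1). For a fixed $[0,1]$-valued function $u$ and $x>0$, with probability at least $1-3e^{-x}$,

$$|(\mathcal D-\mathcal D_n)u|\le\sqrt{2V_n(u)x/n}+3x/n .$$

**(F2) Chaining.** A subset of a ball of radius $R$ in $\mathbb R^p$ contains an $\varepsilon$-net of itself with at most $(1+2R/\varepsilon)^p$ points. Suppose $u_w(z)$ is 1-Lipschitz in $w$, and $B$ lies within distance $\varepsilon$ of $w_B\in B$. Put $M=\sup_{w\in B}|(\mathcal D-\mathcal D_n)(u_w-u_{w_B})|$. Symmetrization with Dudley's inequality, and the bounded differences inequality, give respectively

$$\mathbb EM\le C_0\varepsilon\sqrt{p/n},\qquad \mathbb Ee^{x(M-\mathbb EM)}\le e^{x^2\varepsilon^2/(2n)} .$$

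**(F3) Change of measure.** Let $j$ range over a countable set, with weights $\zeta_j>0$ of sum at most one and probability measures $\Pi_j$. Suppose the bounded functions $F_j(\xi,S)$ satisfy $\mathbb E_Se^{F_j(\xi,S)}\le1$ for each $\xi$. With probability at least $1-\delta$, for all $j$ and all $Q$,

$$\mathbb E_{\xi\sim Q}F_j(\xi,S)\le\mathrm{KL}(Q\|\Pi_j)+\log\frac1{\zeta_j\delta}.$$

This follows from Markov's inequality for $\sum_j\zeta_j\mathbb E_{\Pi_j}e^{F_j}$ and the Donsker–Varadhan formula.

#### A.1.2 Coding lemmas

**Lemma A.1 (Augmentations).** *For each integer $m\ge1$ there is a countable family $\mathcal Q_m$ of distributions, with weights $\nu_m$ of sum at most one, such that the following holds. For every $\theta$, with $\rho=\mathrm{Reg}(\theta)$, some $Q'\in\mathcal Q_m$ satisfies*

$$m\,\mathrm{KL}(Q_\theta\|Q')+\log\frac1{\nu_m(Q')}\lesssim1+K\log\Big(1+\frac{m\rho}K\Big),\qquad \mathrm{TV}(Q_\theta,Q')^2\lesssim\frac Km .$$

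*Proof.* Include $P$ with weight $1/2$. If $m\rho\le K$, then $Q'=P$ works, by Pinsker's inequality and because $x\le2\log(1+x)$ on $[0,1]$.

For $m\rho>K$ we quantize block by block, dropping the block index. Let $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $\mathrm{TV}^2\le d_H^2\le\mathrm{KL}$ and that $d_H^2$ is subadditive over products.

Put $j=\lfloor m\,\mathrm{kl}(q\|q^0)\rfloor\le m\kappa$. Let $q'$ be the point between $q^0$ and $q$ with $\mathrm{kl}(q'\|q^0)=j/m$. It is determined by $j$ and the sign of $q-q^0$. Either $q'=q$, or $q'\in(0,1)$ and

$$\mathrm{kl}(q\|q^0)-\mathrm{kl}(q'\|q^0)-\mathrm{kl}(q\|q')=(q-q')\log\frac{q'(1-q^0)}{q^0(1-q')}\ge0 .$$

Hence $\mathrm{kl}(q\|q')\le1/m$, and so $|\sqrt q-\sqrt{q'}|\le m^{-1/2}$.

Write the block as $(1-q)\delta_0+qU$, where $U$ has no atom at zero. We approximate it by $(1-q')\delta_0+q'U'$, with divergence $\mathrm{kl}(q\|q')+q\,\mathrm{KL}(U\|U')$. For a discrete block, $U$ is uniform on $\{1,\dots,N-1\}$ and we take $U'=U$. For a continuous block, $U=U_t:=\mathrm U[-Ae^{-t},Ae^{-t}]$, and $\mathrm{KL}(U_t\|U_{t'})=t-t'$ for $t'\le t$. There are two cases.

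*Case $mq\ge4$.* Here $q/4\le q'\le9q/4$. Put $j'=\lfloor mq't\rfloor\le9m\kappa/4$ and $U'=U_{j'/(mq')}$. Then $q\,\mathrm{KL}(U\|U')\le4/m$.

*Case $mq<4$.* Take the fixed mixture $U'=\sum_{v\ge0}U_v/((v+1)(v+2))$. Keeping only the term $v=\lfloor t\rfloor$ shows that $\mathrm{KL}(U\|U')\le1+2\log(2+t)$. Bernoulli's inequality gives $(2+t)^{mq/4}\le2+mqt$, so

$$mq\,\mathrm{KL}(U\|U')\le4+8\log(2+m\kappa).$$

In this case $q'\le9/m$, so the two block laws have $d_H^2\le1/m+q+q'\le14/m$.

In every case, the block laws satisfy $d_H^2\lesssim1/m$ and $m\,\mathrm{KL}\lesssim\log(2+m\kappa)$. The approximation is determined by a sign, the case, and the integers $j,j'\lesssim m\kappa$, with $j'=0$ when unused. Give it weight a small constant times $(1+j)^{-2}(1+j')^{-2}$, so that these weights sum to at most one. The negative logarithm of this weight is $\lesssim\log(2+m\kappa)$.

Include all products of block approximations in $\mathcal Q_m$, each with half the product of the block weights. Subadditivity gives the total variation bound. By Jensen's inequality and $m\rho>K$,

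$$\sum_i\log(2+m\kappa_i)\le K\log(2+m\rho/K)\le2K\log(1+m\rho/K).\qquad∎$$

**Lemma A.2 (Models).** *For each $\gamma>0$ there is a countable family $\mathcal B_\gamma$ of balls $B=\{w\in W:\|w-w_B\|\le\varepsilon_B\}$, with $w_B\in W$, $\varepsilon_B\le\gamma$ and weights $\mu_\gamma$ of sum at most one, such that the following holds. Each $w$, with $r=\|w-w_0\|$, lies in a ball satisfying*

$$\log\frac1{\mu_\gamma(B)}+\frac{p\varepsilon_B^2}{\gamma^2}\lesssim1+p\log\Big(1+\frac{r^2}{\gamma^2}\Big).$$

*Proof.* For $1\le j\le p$, include the ball of radius $\gamma\sqrt{j/p}$ about $w_0$, with weight $2^{-j-1}$. If $r\le\gamma$, use $j=\max\{1,\lceil pr^2/\gamma^2\rceil\}$. The left side is then $\lesssim j$, which suffices.

For each $j\ge1$, also take a $\gamma$-net of $\{w\in W:\|w-w_0\|\le2^j\gamma\}$ with at most $(1+2^{j+1})^p$ points. Include the balls of radius $\gamma$ about them, sharing weight $2^{-j-1}$ equally. If $r>\gamma$, use $j=\lceil\log_2(r/\gamma)\rceil$. The left side is then $\lesssim pj$, which suffices. ∎

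#### A.1.3 The generalization bound

**Step 1 (Exponential moments).** Fix integers $0\le i\le j$ and $v\ge1$. Set $\gamma=2^{-j}$, $m=4^i$ and $\lambda=\sqrt{v/n}/\gamma$, and fix $B\in\mathcal B_\gamma$. For $\mathbf a=(a^{(1)},\dots,a^{(m)})$, define

$$u_w(z)=\frac1m\sum_{s=1}^m\ell(w,a^{(s)},z),\qquad u=u_{w_B}.$$

Let $x_u$ be the least $x\ge0$ for which the inequality in (F1) holds, and let $M$ be as in (F2). Consider the following functions of $(\mathbf a,S)$:

$$F_1=x_u/2-\log4,\qquad F_2=n\lambda\big(M-C_0\varepsilon_B\sqrt{p/n}\big)-v/2,$$

$$F_\pm=\pm n\lambda(\mathcal D-\mathcal D_n)u-n\iint\log\cosh\big(\lambda(u(z')-u(z))\big)\,\mathcal D(dz')\,\mathcal D_n(dz).$$

Each satisfies $\mathbb E_Se^F\le1$. For $F_1$, integrate the tail bound $\Pr(x_u>x)\le3e^{-x}$. For $F_2$, use (F2) and $n\lambda^2\gamma^2=v$.

The function $F_\pm$ is a sum of $n$ independent terms $\mathbb E_{Z'}[D-\log\cosh D]$. Here $D=\pm\lambda(u(Z')-u(Z))$, with $Z$ a sample point and $Z'$ an independent copy. By Jensen's inequality and the symmetry of $D$, each term has exponential moment at most $\mathbb E[e^D/\cosh D]=1+\mathbb E\tanh D=1$.

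Apply (F3) at level $\delta/2$ to all these functions, with priors $(Q')^{\otimes m}$ for $Q'\in\mathcal Q_m$ and weights

$$\tfrac18(j+1)^{-3}2^{-v}\mu_\gamma(B)\nu_m(Q').$$

These sum to less than one. We work on the resulting event.

Given $(w,\theta)$ and $0<\sigma\le\tau\le1$, let $T\ge\log2$ be as in the theorem. Choose $j$ with $\gamma\le\sigma<2\gamma$. Let $m$ be the least power of four with $m\ge\tau^2/\sigma^2$, so that $m\le4^j$ and $m\le4\tau^2/\sigma^2$. Take $v=\lceil T\rceil$, and take $Q'$ and $B$ from Lemmas A.1 and A.2. Write $\mathbb E_{\mathbf a}$ for expectation under $Q_\theta^{\otimes m}$. The two lemmas give

$$\mathbb E_{\mathbf a}F\lesssim T\quad\text{for }F\in\{F_1,F_2,F_+,F_-\},\qquad p\varepsilon_B^2\lesssim\sigma^2T. \tag{6}$$

Our choices also give $T/(n\lambda)\asymp\lambda\sigma^2\asymp\sigma\sqrt{T/n}$.

Put $f=f_{w,\theta}=\mathbb E_{\mathbf a}u_w$. By (6) for $F_2$, we have $\mathbb E_{\mathbf a}M\lesssim\sigma\sqrt{T/n}$. Therefore

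$$|\Delta|\lesssim|\mathbb E_{\mathbf a}(\mathcal D-\mathcal D_n)u|+\sigma\sqrt{T/n}. \tag{7}$$

**Step 2 (Proof of part (i)).** Suppose $\sigma\ge\hat\sigma$ and $\tau\ge\hat\tau$. Since $V_n$ is a quadratic form and the draws are independent,

$$\mathbb E_{\mathbf a}V_n(u_w)=\hat\sigma^2+(\hat\tau^2-\hat\sigma^2)/m\le2\sigma^2 .$$

As $\|u-u_w\|_\infty\le\sigma$, it follows that $\mathbb E_{\mathbf a}V_n(u)\le6\sigma^2$. By (6), $\mathbb E_{\mathbf a}x_u\lesssim T$. The definition of $x_u$ and the Cauchy–Schwarz inequality give

$$\mathbb E_{\mathbf a}|(\mathcal D-\mathcal D_n)u|\lesssim\sigma\sqrt{T/n}+T/n .$$

With (7), this proves (i).

**Step 3 (A bound without the term $T/n$).** Put $\bar f=\mathcal D_nf$. Suppose $\hat\sigma>0$, and take $\sigma=\hat\sigma$ and $\tau=1$ in Step 1. For every $z$,

$$\mathbb E_{\mathbf a}(u(z)-f(z))^2\le\gamma^2+1/m\le2\hat\sigma^2 .$$

The function $\phi_\lambda(x)=(\lambda x^2)\wedge|x|$ satisfies $\lambda^{-1}\log\cosh(\lambda x)\le\phi_\lambda(x)$ and $\phi_\lambda(x_1+\dots+x_4)\le16\sum_s\phi_\lambda(x_s)$. Apply this to

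$$u(z')-u(z)=(u-f)(z')+(f(z')-\bar f)+(\bar f-f(z))+(f-u)(z).$$

After averaging over $\mathbf a$, $z'\sim\mathcal D$ and $z\sim\mathcal D_n$, every term but the second contributes $\lesssim\lambda\hat\sigma^2$. Thus (6) for $F_\pm$ and (7) yield

$$|\Delta|\lesssim\hat\sigma\sqrt{T/n}+\mathcal D\phi_\lambda(f-\bar f). \tag{8}$$

**Step 4 (Population tails from sample tails).** We claim that with probability at least $1-\delta/2$, for all $(w,\theta)$ and $s\in(0,1]$,

$$\mathcal D(|f-\bar f|>s)\lesssim\mathcal D_n\Big(|f-\bar f|>\frac s{16}\Big)+\Big(1\wedge\frac{\mathcal C_{r,\Lambda\rho}(s)}n\Big)+\frac1n\log\frac2{s\delta}. \tag{9}$$

The indices in this step are chosen afresh. Fix $\gamma=2^{-j}$ with $j\ge3$, and let $m=\lceil C_1\Lambda/\gamma^2\rceil$ for a large universal $C_1$. Fix $B\in\mathcal B_\gamma$, $Q'\in\mathcal Q_m$ and $b\in\gamma\mathbb Z\cap[0,1]$. If $\Lambda=\log(en)$, let $u=u_{w_B}$ be the average over $m$ draws, as before. Otherwise $\Lambda=K$, and we let $u=\mathbb E_{a\sim Q'}\ell(w_B,a,\cdot)$. Put

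$$\mathcal E=\{z:|u(z)-b|>4\gamma\},\qquad F=n\big(\mathcal D(\mathcal E)/2-\mathcal D_n(\mathcal E)\big).$$

Since $1-(1-e^{-1})x\le e^{-x/2}$ for $x\ge0$, we have $\mathbb E_Se^F\le1$. Apply (F3) at level $\delta/2$, with priors $(Q')^{\otimes m}$ and weights $4^{-j}\mu_\gamma(B)\nu_m(Q')$. There are $2^j+1$ values of $b$, so the weights sum to less than one.

Given $(w,\theta,s)$, choose $\gamma$ with $8\gamma\le s<16\gamma$ and $b$ with $|b-\bar f|\le\gamma$. Take $Q'$ and $B$ from the coding lemmas. Then

$$\mathbb E_{\mathbf a}F\lesssim\mathcal C_{r,\Lambda\rho}(s)+\log\frac2{s\delta}. \tag{10}$$

For each $z$, we have $|u(z)-f_{w_B,\theta}(z)|\le\gamma$ with probability at least $1-1/n$ over $\mathbf a$. This is Hoeffding's inequality in the first case, and the total variation bound of Lemma A.1 in the second.

When this holds, $|u(z)-b|$ and $|f(z)-\bar f|$ differ by at most $3\gamma$. Then $|f(z)-\bar f|>s$ implies $z\in\mathcal E$, which in turn implies $|f(z)-\bar f|>s/16$. Consequently,

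$$\mathcal D(|f-\bar f|>s)\le\mathbb E_{\mathbf a}\mathcal D(\mathcal E)+\frac1n,\qquad \mathbb E_{\mathbf a}\mathcal D_n(\mathcal E)\le\mathcal D_n\Big(|f-\bar f|>\frac s{16}\Big)+\frac1n .$$

Combining these with (10) proves (9). The complexity term can be truncated at one because the left side is a probability.

**Step 5 (Proof of part (ii)).** Work on the intersection of the two events. Let $\phi$ be $|\cdot|$ or $\phi_\lambda$, so that $0\le\phi'\le2$ almost everywhere on $(0,\infty)$. Multiplying (9) by $\phi'(s)$ and integrating over $(0,1]$ gives

$$\mathcal D\phi(f-\bar f)\lesssim\mathcal D_n\phi\big(16(f-\bar f)\big)+\mathcal R,\qquad \mathcal R=J_n(r,\Lambda\rho)+\frac{\log(2/\delta)}n .$$

With $\phi=|\cdot|$, we get $|\Delta|\le\mathcal D|f-\bar f|\lesssim\hat\sigma+\mathcal R$. This covers the case $\hat\sigma=0$.

If $\hat\sigma>0$, take $\phi=\phi_\lambda$ from Step 3. The sample term is at most $256\lambda\hat\sigma^2$, so (8) gives $|\Delta|\lesssim\hat\sigma\sqrt{T/n}+\mathcal R$. The smaller of the two bounds is (ii). ∎

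### A.2 Proof of the lower bound (Theorem 3.2)

#### A.2.1 Preliminaries

Every $[0,1]$-valued function $\ell(w,a,j)$, $j\in\{0,\dots,d\}$, that is 1-Lipschitz in $w$ arises from a problem. Take the input space $\{0,\dots,d\}\times\mathbb R^K$, and let block $i$ add $a_i$ to the $i$-th real coordinate. Use inputs $(j,0)$, labels $0$, the absolute loss, and $h_w(j,a)=\ell(w,a,j)$. We always set $\ell(\cdot,\cdot,0)=1/2$.

**Definition A.3.** A loss *realizes $d$ points at amplitude $\eta$* if, for every $s\in\{-1,0,1\}^d$, there is a random feasible pair such that, for $1\le j\le d$,

$$f_{w,\theta}(j)=\tfrac12+\eta\,b_j(s_j+\xi_j),\qquad b_j\in[1/e,1],\qquad\mathbb E\xi_j^2\le\tfrac1{400}.$$

It does so *exactly* if one can take $\xi=0$.

**Lemma A.4.** *For every $k_0\ge1$ there is a matrix $H\in\{\pm1\}^{d_0\times k_0}$ with $d_0\gtrsim k_0$ and*

$$H[-1,1]^{k_0}\supseteq\tfrac14\sqrt{k_0}\,[-1,1]^{d_0}.$$

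*Proof.* Let $d_0=\lceil c_1k_0\rceil\le k_0$ for a small constant $c_1$. By comparing support functions and using $\|z\|_1\le\sqrt{k_0}\|z\|_2$, it suffices to have $\|H^\top z\|_1\ge k_0/4$ for all unit vectors $z$. This is immediate if $d_0=1$.

Otherwise $k_0>1/c_1$ and $d_0\le2c_1k_0$. Take independent uniform signs. For a unit $z$, the quantity $\|H^\top z\|_1/k_0$ is an average of $k_0$ independent, uniformly sub-Gaussian variables. By Khintchine's inequality their mean lies in $[1/\sqrt3,1]$. So the average lies in $[1/2,2]$ except with probability $2e^{-c_2k_0}$, for a universal $c_2>0$.

For small $c_1$, a union bound gives a matrix for which this holds on a $1/10$-net of the sphere with at most $21^{d_0}$ points. On the whole sphere, the average is then at most $20/9$ and at least $1/2-2/9>1/4$. ∎

#### A.2.2 Realizing sign patterns

**Lemma A.5.** *There is a universal $c_0\in(0,1/28]$ such that the following holds. Let $\gamma\in(0,1]$, and let $(D,x)$ be $(p,r)$ or $(K,\sqrt{\rho/K})$. Some loss realizes $d\gtrsim D\log(1+x^2/\gamma^2)$ points at amplitude $\eta=c_0\gamma$. It does so exactly if $\gamma\ge1\wedge x$. In the first case, the loss does not depend on $a$.*

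*Proof.* **Models.** Put $d=p\lfloor\log_3(3r/\gamma)\rfloor$. By a volume argument, the ball of radius $r$ about $w_0$ contains $\gamma/3$-separated points $w_s$, $s\in\{-1,0,1\}^d$. Set $\ell(w_s,a,j)=1/2+\eta s_j$. This is 1-Lipschitz on these points. Extend it to $\mathbb R^p$ with the same constant and clip to $[0,1]$. With $Q_\theta=P$, the realization is exact.

For the remaining cases, the loss will not depend on $w$. Fix $\pi_i=\pi:=1-\beta\ge1/2$, so that $\mathrm{Reg}(\theta)\le\sum_it_i$. For a bounded Lipschitz function $\psi$ on $[0,\infty)$, define

$$(\mathcal T_i\psi)(a_i)=\pi^{-1}(\psi-\psi')\big(\log(A_i/|a_i|)\big)\quad\text{for }0<|a_i|\le A_i,$$

and zero otherwise. Given $a_i\ne0$, the variable $\log(A_i/|a_i|)-t_i$ is standard exponential. Hence

$$\mathbb E_{Q_{(i)}}\mathcal T_i\psi=\int_{t_i}^\infty e^{t_i-t}(\psi-\psi')(t)\,dt=\psi(t_i). \tag{11}$$

**Augmentations with $\rho\ge K$.** Put $N=\lfloor\log_3(3x^2/\gamma)\rfloor\ge1$. Choose $3^N$ points in $[0,x^2]$ with spacing at least $\gamma/3$, and label them by $\{-1,0,1\}^N$. Let $\psi_v$ interpolate linearly $\eta$ times the $v$-th coordinate of the label, and be constant beyond the extreme points. Then $|\mathcal T_i\psi_v|\le2(\eta+6c_0)\le1/2$.

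Use the $d=KN$ points $j=(i,v)$, with $\ell(w,a,j)=1/2+(\mathcal T_i\psi_v)(a_i)$. Given $s$, let $t_i$ be the point labelled $(s_{(i,v)})_{v\le N}$. Then $\sum_it_i\le\rho$, and the realization is exact by (11). Finally, $N\gtrsim\log(1+x^2/\gamma^2)$.

**Augmentations with $1\le\rho<K$.** Here the budget per block is small, so we combine the effects of many blocks. Set

$$G=\lfloor\rho\rfloor,\qquad k_0=\lfloor K/G\rfloor\wedge\lfloor\gamma^{-2}\rfloor,\qquad y=\frac1{\gamma\sqrt{k_0}}\ge1,\qquad N=1+\lfloor\log_{161}y\rfloor .$$

Form $G$ disjoint groups of $k_0$ blocks. We use $t_i\in[0,1/k_0]$ in these groups and $t_i=0$ elsewhere, so $\mathrm{Reg}(\theta)\le G\le\rho$.

The grid of step $1/80$ in $[-1,1]^N$ has $161^N\le161y$ points. Let $\chi:[0,\infty)\to[-1,1]^N$ be a piecewise linear curve that visits all of them at the multiples of $1/(161^Nk_0)$ in $[0,1/k_0)$, and vanishes from $1/k_0$ on. Its coordinates are $322k_0y$-Lipschitz.

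Call block $i$ *outer* if $|a_i|>A_ie^{-1/k_0}$. The probability that it is not outer is $\omega(t_i)$, where

$$\omega(t)=1-\pi+\pi e^{-(1/k_0-t)_+}\in[e^{-1/k_0},1].$$

Take $H$ from Lemma A.4. A point $j$ consists of a group, a coordinate $v\le N$ and a row $m\le d_0$. Index the blocks of that group by $i\le k_0$, and put

$$\psi_i=\frac{4\eta}{\sqrt{k_0}}H_{mi}\,\chi_v\,\omega .$$

Since $\eta\sqrt{k_0}\,y=c_0$, we have $|\psi_i|+|\psi_i'|\lesssim c_0$. Thus $|\mathcal T_i\psi_i|\le1/2$ for small $c_0$. Moreover, $\mathcal T_i\psi_i$ vanishes almost surely unless block $i$ is outer.

Define $\ell(w,a,j)=1/2+(\mathcal T_i\psi_i)(a_i)$ if $i$ is the only outer block of the group, and $\ell(w,a,j)=1/2$ if there is no such $i$. By independence and (11),

$$f_{w,\theta}(j)-\frac12=\sum_i\psi_i(t_i)\prod_{i'\ne i}\omega(t_{i'})=\eta\,b_j\,\frac4{\sqrt{k_0}}\sum_iH_{mi}\,\chi_v(t_i),$$

where $b_j=\prod_i\omega(t_i)\in[1/e,1]$.

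Now fix $s$. For each group and each $v$, Lemma A.4 gives $z^v\in[-1,1]^{k_0}$ such that $4Hz^v/\sqrt{k_0}$ is the corresponding part of $s$. Round all entries to adjacent multiples of $1/80$, independently and without bias. Choose $t_i$ so that $\chi(t_i)$ is the rounded vector $(z_i^v)_{v\le N}$. The resulting errors satisfy $\mathbb E\xi_j^2\le16/80^2=1/400$.

If $\gamma\ge x$, then $\gamma^{-2}\le K/G$, so $k_0=\lfloor\gamma^{-2}\rfloor$, $y\le\sqrt2$ and $N=1$. In that case $\chi$ covers all of $[-1,1]$ and no rounding is needed. The realization is then exact.

It remains to count the points. We have $d=GNd_0\gtrsim Gk_0\log(2y)$. If $k_0=\lfloor\gamma^{-2}\rfloor$, then $d\gtrsim\rho/\gamma^2\ge K\log(1+x^2/\gamma^2)$. Otherwise $Gk_0\ge K/2$ and $y^2\ge x^2/(2\gamma^2)$, so again $d\gtrsim K\log(1+x^2/\gamma^2)$. ∎

#### A.2.3 From sign patterns to generalization gaps

**Step 1 (Proof of part (i)).** Consider two losses from Lemma A.5. The first is the model loss with $\gamma=\sigma$, for which $\hat\tau=\hat\sigma$. The second is the augmentation loss with $\gamma=\sigma/\tau$, replaced by $1/2+\tau(\ell-1/2)$, for which $\hat\tau\le\tau$ always. Both have amplitude $\eta=c_0\sigma$. Take the one with more points, and discard points if there are more than $n$. Then

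$$n\ge d\gtrsim n\wedge\mathcal C_{r,\tau^2\rho}(\sigma).$$

Give each of these points mass $q=1/(2d)$, and give the remaining mass to $0$. Let $\hat q_j$ be the sample frequencies, and put $\Sigma=\sum_{j=1}^d|q-\hat q_j|$.

Each $n\hat q_j$ has variance $v=nq(1-q)\ge n/(4d)\ge1/4$, and fourth central moment at most $v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E\Sigma\ge d\sqrt{v/7}/n$, while $\mathbb E\Sigma^2\le d^2v/n^2$. By the Paley–Zygmund inequality, $\Sigma\gtrsim\sqrt{d/n}$ with probability at least $1/28$.

Fix such a sample, and apply Definition A.3 with $s_j=\operatorname{sign}(q-\hat q_j)$. By Markov's inequality, with probability at least $1-1/4-1/400$ the random pair satisfies

$$\sum_j|q-\hat q_j||\xi_j|\le\Sigma/5,\qquad\sum_j\hat q_j\xi_j^2\le1 .$$

Any such pair has $\hat\sigma\le2\eta\le\sigma$, $\hat\tau\le\tau$, and

$$\Delta=\eta\sum_j(q-\hat q_j)b_j(s_j+\xi_j)\ge\eta\Big(\frac1e-\frac15\Big)\Sigma\gtrsim\sigma\sqrt{\frac dn}.$$

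**Step 2 (A dominant scale).** For one of the two choices of $(D,x)$ in Lemma A.5,

$$I:=\int_0^1\varphi(\gamma)\,d\gamma\ge\frac12J_n(r,\rho),\qquad\varphi(\gamma)=1\wedge\Big(\frac Dn\log\Big(1+\frac{x^2}{\gamma^2}\Big)\Big).$$

Put $\gamma_*=1\wedge\big(x\max\{1,\sqrt{D/n}\}\big)$. We claim that $I\lesssim\gamma_*\varphi(\gamma_*)$.

If $D\le n$, then (2) gives $I\lesssim1\wedge(D\log(1+x)/n)$. For $x\ge1$ we have $\gamma_*=1$, and this is at most $\varphi(1)$. For $x<1$ we have $\gamma_*=x$, and it is at most $Dx/n=x\varphi(x)/\log2$.

If $D>n$, then $I\le\int_0^1\big(1\wedge(Dx^2/(n\gamma^2))\big)d\gamma\le2\gamma_*$. Also $\varphi(\gamma_*)\ge\log2$, because $(D/n)\log(1+n/D)\ge\log2$. This proves the claim.

**Step 3 (Proof of part (ii)).** Since $\gamma_*\ge1\wedge x$, Lemma A.5 gives an exact realization at amplitude $c_0\gamma_*$. After discarding points, we have $n\ge d\gtrsim n\varphi(\gamma_*)$. Give each point mass $1/(2n)$, and give the remaining mass to $0$.

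The expected number of these points seen in the sample is at most $d/2$. By Markov's inequality, at least $d/4$ are unseen with probability at least $1/3$. Take $s_j=1$ on unseen points and $s_j=0$ on the others. The corresponding feasible pair has $f_{w,\theta}=1/2$ on the whole sample, so $\hat\sigma=0$. Its gap satisfies

$$\Delta\ge\frac{c_0\gamma_*d}{8en}\gtrsim\gamma_*\varphi(\gamma_*)\gtrsim J_n(r,\rho).\qquad∎$$
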